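# Counterfactual Credit Assignment with Logarithmically Many Replays

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual credit assignment replays an episode under fixed noise to find the actions that produced its return. The hope is that learning then costs an amount governed by the actions that matter, rather than by the horizon $T$. Standard unbiased estimators fall short of this: even with one causal action, their variance times their number of rollouts is of order $T$.

We give a sampler that uses $O(\log T)$ rollouts and is exactly unbiased, in every environment, for all counterfactual Shapley values and for the policy gradient. Its variance is $O(\Lambda^2)$, where $\Lambda$ is the root-mean-square total effect of single-action changes. It needs no monotonicity, smoothness or learned critic.

We also prove matching lower bounds. For bounded returns, scores and $\Lambda$, estimating the gradient to accuracy $\epsilon$ takes $\Theta(\epsilon^{-2}\log T)$ rollouts with a counterfactual simulator. It takes $\Theta(\epsilon^{-2}T)$ with a simulator that can reset to any state but always draws fresh noise. For concave policy optimization at high accuracy, each additional replay per episode halves the number of episodes needed, up to a factor quadratic in the number of replays.

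## 1 Introduction

A reinforcement learning agent may take thousands of actions before it receives a return, and often only a few of them affect it. Li, Lee and Bareinboim (2026) propose to identify those actions by counterfactual simulation. They replay an episode with some actions resampled and divide the change in return among the actions by the Shapley value. They argue that this helps when causes are sparse, rewards are noisy and feedback is delayed. They also report a benchmark on which the method saves episodes but not total simulation, and they leave variance reduction to future work. This raises a basic question: *how much simulation does causal credit require, and can counterfactuals make learning cheaper once every rollout is counted?*

A small example shows the difficulty. Suppose that one unknown action out of $T$ determines the return. Testing each action costs $T$ rollouts. Sampling a coalition costs one rollout, but spreads noise over all $T$ actions and has variance of order $T$. Bisection finds the action in about $\log T$ rollouts. However, bisection fails when effects cancel, since a stretch containing one helpful and one harmful action looks idle. Actions also interact, so the effect of one depends on which others have been changed. An estimator for learning must account for all such effects with exactly the right weights, while inspecting very few of them.

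We show that this is possible. Our contributions are the following.

- **Exact Credit from Logarithmically Many Replays.** For an arbitrary cooperative game, we sample one marginal contribution with an exactly unbiased weight. With $q\le\log T+1$ evaluations, the weight has second moment $O(q^2 2^{-q}T\Lambda^2)$. With $5\lceil\log T\rceil$ evaluations it has second moment $O(\Lambda^2)$ (Theorem 3.2). The factor $2^{-q}T$ is necessary (Proposition 3.4).
- **Horizon-Free Policy Gradients.** Pairing the sampled contribution with scores on the *counterfactual* trajectories gives an unbiased policy gradient with the same variance (Theorem 4.2). Pairing Shapley values with factual scores can reverse the sign of the gradient (Example 4.1).
- **Counterfactuals versus Interventions.** We determine the minimax cost of gradient estimation under both kinds of simulator, up to constants (Theorem 5.1). The separation persists for policy optimization, against all algorithms (Theorem 5.2).

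Proofs are in Appendix A, and Appendix C compares the results with earlier work.

## 2 Preliminaries

Logarithms are base two, except inside KL divergences. Vector norms are Euclidean, $e_t$ is a standard basis vector, and $[T]=\{1,\dots,T\}$ with $T\ge2$.

### 2.1 Structural Causal Models and MDPs

We write an MDP as a structural causal model (SCM; Pearl, 2009):
$$S_1=F_0(W_0),\qquad X_t=\pi(S_t,U_t),\qquad (S_{t+1},Y_t)=F_t(S_t,X_t,W_t).$$
The environment noises $W_t$ and action noises $U_t$ are mutually independent. The return is $Y=\sum_tY_t$, with any discount absorbed into the rewards. All returns are assumed square integrable. The state may contain the whole history.

### 2.2 Policy Gradients

For a policy $\pi_\theta$, let $J(\theta)=\mathbb E Y$ and $g_t=\nabla_\theta\log\pi_\theta(X_t\mid S_t)$. We assume the usual regularity under which $g_t$ has mean zero given the past and
$$\nabla J=\sum_t\mathbb E[Yg_t]$$
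(Williams, 1992). If $Y\in[0,1]$ and $\|g_t\|\le1$, the REINFORCE estimator $(Y-\frac12)\sum_tg_t$ has second moment at most $T/4$, because the scores are martingale differences.

### 2.3 Counterfactual Shapley Values

A game is a function $f:2^{[T]}\to\mathbb R$. Its marginal contributions and Shapley values (Shapley, 1953) are
$$\partial_tf(Z)=f(Z\cup\{t\})-f(Z\setminus\{t\}),\qquad \mathrm{Sh}_t(f)=\sum_{Z\not\ni t}p(Z)\,\partial_tf(Z),$$
where $p(Z)=|Z|!\,(T-|Z|-1)!/T!$.

Fix a baseline policy and independent noises $U'_1,\dots,U'_T$. The replay $\tau^Z$ keeps the environment noise. It acts by $\pi_{\rm base}(\cdot,U'_t)$ at steps $t\in Z$ and by $\pi(\cdot,U_t)$ elsewhere. Write $Y^Z$ for its return and $\tau=\tau^\emptyset$ for the factual trajectory. The *counterfactual game* and its *$\phi$-values* are
$$f(Z)=Y-Y^Z,\qquad \phi(\tau)=\mathbb E[\mathrm{Sh}(f)\mid\tau].$$
The *self-baseline* is the choice $\pi_{\rm base}=\pi$.

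Li, Lee and Bareinboim (2026) use the SCM in which each noise variable is a table with an independent entry for every state or state-action pair. They call this counterfactual independence. The definition above then gives their $\phi$-values, and repeated replays are implemented by caching table entries. Our upper bounds hold for every SCM.

## 3 Sampling Counterfactual Credit

We first define the quantity that replaces the horizon. We then describe the sampler and state its guarantees.

### 3.1 Causal Sensitivity

**Definition 3.1 (Causal Sensitivity).** For a possibly random game $f$, let
$$\lambda(Z)=\sum_{t=1}^T|\partial_tf(Z)|,\qquad \Lambda^2=\max_{0\le k\le T}\mathbb E\,\lambda(Z_k)^2,$$
where $Z_k$ is a uniform $k$-element subset of $[T]$, independent of $f$.

Under the self-baseline, exchanging $U_t$ and $U'_t$ for $t\in Z$ preserves the law of the noise. Hence
$$\Lambda^2=\mathbb E\Big(\sum_t|Y-Y^{\{t\}}|\Big)^2 .$$
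This involves only single-action changes to an on-policy episode. If $Y\in[0,1]$ and at most $k$ such changes alter the return, then $\Lambda\le k$. The relevant steps may differ between episodes and may precede the reward by any delay. If all $T$ actions matter, each by at most $1/T$, then $\Lambda\le1$. Additive noise that the actions do not affect leaves $\Lambda$ unchanged.

The coalition estimator of Li, Lee and Bareinboim (2026) does not benefit from small $\Lambda$. Take $f(Z)=\mathbf 1\{t\in Z\}$, for which $\Lambda=1$, and sample coalition size $k$ with any probability $q_k$. Substitution into their kernel formula shows that one sample has second moment at least
$$\sum_{k=1}^{T-1}\frac1{(T-k)q_k}\ \ge\ \Big(\sum_{k=1}^{T-1}k^{-1/2}\Big)^2\ \ge\ T-1 .$$

### 3.2 Bisection with Cancelling Effects

Consider real numbers $h_0,\dots,h_n$, where $n=2^d$, with increments $D_i=h_i-h_{i-1}$. Arrange the steps $1,\dots,n$ in the binary tree of dyadic intervals, with the root at depth zero. For a node $v=(a,b]$, define
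$$I(v)=[\min(h_a,h_b),\ \max(h_a,h_b)).$$
Write $I_i$ for the interval of leaf $i$, whose length is $|D_i|$. A *crossing* is a pair $(i,y)$ with $y\in I_i$.

A level $y$ lies in $I(v)$ if and only if exactly one of $h_a,h_b$ exceeds $y$. Thus $I(v)$ is the symmetric difference of the intervals of its children. If $y\in I(v)$, exactly one child's interval contains $y$. Following these children leads to a leaf $i(v,y)$, at the cost of one evaluation of $h$ per level.

Bisection from the root misses crossings that cancel. To recover them, set $B(\text{root})=I(\text{root})$, and for other nodes set
$$B(v)=I(v)\setminus I(\text{parent of }v)=I(v)\cap I(\text{sibling of }v).$$
Start from a crossing $(i,y)$ and walk up the tree for as long as the interval contains $y$. The walk stops at the unique node $v$ with $y\in B(v)$ and $i(v,y)=i$. We call $v$ the *source* of the crossing. By uniqueness, for every bounded measurable $\chi$,
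$$\sum_v\int_{B(v)}\chi(i(v,y),y)\,dy=\sum_{i=1}^n\int_{I_i}\chi(i,y)\,dy. \tag{1}$$

If the source $v$ has depth $j$, define the *price* of the crossing as $\omega(i,y)=2^j|B(v)|$. It is determined by the $d+2$ values of $h$ at the endpoints of leaf $i$ and its ancestors.

### 3.3 The Sampler

We apply this decomposition along a random ordering of the players. The basic version samples a source and bisects. The full version also reshuffles the ordering around the step it found, and keeps the sample only if the original ordering gave the lower price. This discards most of the large weights caused by unlucky orderings. By symmetry, doubling the surviving weight restores the mean exactly.

**Algorithm 1: Crossing Sampler**

**Input:** a game $f$ on $T$ players, with $T$ a power of two, and an integer $0\le\ell<\log T$.

1. Draw a uniform ordering of the players. Its prefixes form a chain of coalitions with $T$ steps.
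2. Cut the first $T/2$ steps into blocks of lengths $1,1,2,4,\dots,2^{\ell-1}$, followed by blocks of length $2^\ell$. (For $\ell=0$, all lengths are $1$.) Cut the second half as the mirror image.
3. Choose a block with probability $\mu$ proportional to the square root of its length $n=2^d$. Relabel its coalitions $Z_0,\dots,Z_n$. Put $h_i=f(Z_i)$, evaluated only when needed.
4. For each depth $j=0,\dots,d$, independently draw a uniform node $v_j$. Write $K_j=2^j|B(v_j)|$.
   - *Basic version:* choose $j$ uniformly and set $u=(d+1)K_j$.
   - *Full version:* set $u=K=\sum_jK_j$ and choose $j$ with probability $K_j/K$.

   If $u=0$, return weight zero and an arbitrary pair $(Z,t)$ with $t\notin Z$.
5. Draw $y$ uniformly from $B(v_j)$ and bisect to $i=i(v_j,y)$.
6. *Full version only.* Uniformly reshuffle the players in $Z_{i-1}$, and separately those outside $Z_i$. Compute the price $\omega'$ of $(i,y)$ in the same block of the new chain. Double $u$ if $K_j<\omega'$, and set $u=0$ if $K_j>\omega'$. Decide ties by a fair coin.
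7. **Return** $Z=Z_{i-1}$, the player $t$ added at step $i$, and $w=u\,\mathrm{sign}(D_i)/\mu$.

**Theorem 3.2 (Exact Sampling of Marginal Contributions).** For every game $f$ and every function $\psi$, both versions satisfy
$$\mathbb E[w\,\psi(Z,t)\mid f]=\sum_{t'}\sum_{Z'\not\ni t'}p(Z')\,\partial_{t'}f(Z')\,\psi(Z',t'). \tag{2}$$
The weight is nonzero only if $\partial_tf(Z)\ne0$. For every random game:

**(a)** The basic version uses at most $\ell+2$ evaluations, and $\mathbb Ew^2\le35(\ell+1)^2\,2^{-\ell}T\Lambda^2$.

**(b)** The full version uses at most $5\ell+4$ evaluations, and $\mathbb Ew^2\le6200\cdot2^{-\ell}T\Lambda^2$.

The algorithm does not need to know $\Lambda$. If $T$ is not a power of two, add dummy players. A uniform ordering restricts to a uniform ordering, so (2) is preserved. A uniform coalition of a given size restricts to a mixture of such coalitions, so $\Lambda$ does not increase.

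Taking the largest $\ell$ and $\psi(Z,t)=e_t$ gives the following.

**Corollary 3.3 (Horizon-Free $\phi$-Values).** For every SCM and baseline policy, at most $5\lceil\log T\rceil$ replays give an estimate $\hat\phi=we_t$ with
$$\mathbb E[\hat\phi\mid\tau]=\phi(\tau),\qquad \mathbb E\|\hat\phi-\phi(\tau)\|^2\le12400\,\Lambda^2 .$$
An action with no effect in any coalition receives zero credit on every run.

The bound covers the whole vector of $T$ credits. It also holds conditionally on a fixed $\tau$, with $\Lambda$ computed under the posterior noise.

**Proposition 3.4 (Each Replay at Most Halves the Second Moment).** Suppose an estimator makes at most $q$ adaptive evaluations and is unbiased for the Shapley vector of each game $f_t(Z)=\mathbf 1\{t\in Z\}$, $t\in[T]$. On one of these games its second moment is at least $2^{-q}T$.

So part (a) of Theorem 3.2 is optimal up to a factor $O(q^2)$. Part (b) reaches bounded variance with the optimal order of evaluations.

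## 4 From Counterfactual Credit to Policy Gradients

From now on we use the self-baseline. The Gradient Equivalence lemma of Li, Lee and Bareinboim (2026) asserts that $\mathbb E\sum_t\phi_tg_t=\nabla J$. We cannot use this identity, because it fails in general. Shapley efficiency controls $(\sum_t\phi_t)(\sum_tg_t)$, which is a different quantity.

**Example 4.1 (Factual Scores Can Reverse the Gradient).** Let $T=2$, $X_t\in\{0,1\}$, $S_2=X_1$ and $Y=X_2-\frac78X_1$. At every state the policy plays $1$ with probability $1/(1+e^{-\theta})$. At $\theta=0$ we have $g_t=X_t-\frac12$.

Under counterfactual independence, resampling $X_1$ changes the state with probability $\frac12$, and in that case $X_2$ is redrawn. The conditional means of $f(\{1\})$, $f(\{2\})$ and $f(\{1,2\})$ given $\tau$ are therefore
$$-\tfrac78g_1+\tfrac12g_2,\qquad g_2,\qquad -\tfrac78g_1+g_2 .$$
Hence $\phi_1=-\frac78g_1+\frac14g_2$ and $\phi_2=\frac34g_2$. This gives $\mathbb E\sum_t\phi_tg_t=-\frac1{32}$, while $J'(0)=\frac1{32}$.

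The remedy is to score each marginal contribution on the two replays that produced it. Let $g_t^Z$ be the score at step $t$ of $\tau^Z$. Draw fresh noise, run Algorithm 1 on the counterfactual game, and set
$$\hat G=\tfrac12\,w\,\big(g_t^Z-g_t^{Z\cup\{t\}}\big). \tag{3}$$
When $w\neq0$, both replays have already been run during the bisection. Adding a constant to $f$ does not affect the sampler, so no separate factual rollout is needed.

**Theorem 4.2 (Horizon-Free Policy Gradient).** Suppose $\|g_t\|\le G$. For both versions of the sampler and every $\ell$,
$$\mathbb E\hat G=\nabla J,\qquad \mathbb E\|\hat G\|^2\le G^2\,\mathbb Ew^2 .$$
In particular, $5\lceil\log T\rceil$ rollouts give an unbiased gradient with second moment at most $12400\,G^2\Lambda^2$.

Beyond $G$ and $\Lambda$, this bound has no dependence on the horizon, the number of states, the parameter dimension or the variance of the return.

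## 5 What Counterfactual Simulation Is Worth

We compare two kinds of access. In both, the learner knows the policy class, can sample initial states, and has a fixed budget.

- An **interventional simulator**, or generative model, takes any $(t,s,x)$ and returns a reward and next state using fresh noise. We count $T$ calls as one rollout.
- A **counterfactual simulator** draws environment noise without displaying it. The learner may run several complete rollouts on that noise, with actions of its choice. Every rollout is counted.

Call a problem *normalized at $\theta$* if $Y\in[0,1]$, $\|g_t\|\le1$ and $\Lambda\le1$ under $\pi_\theta$. The state space and parameter dimension are unrestricted. The lower bounds below allow bias, adaptivity and unlimited computation, so they cover learned critics and hindsight models.

**Theorem 5.1 (Minimax Cost of a Gradient).** Let $T\ge256$ and $0<\epsilon\le1/136$. The number of rollouts necessary and sufficient to estimate $\nabla J(\theta)$ with mean squared error at most $\epsilon^2$, on all problems normalized at $\theta$, is

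**(a)** $\Theta(\epsilon^{-2}\log T)$ with a counterfactual simulator;

**(b)** $\Theta(\epsilon^{-2}T)$ with an interventional simulator.

In simulator steps, the two costs are $\epsilon^{-2}T\log T$ and $\epsilon^{-2}T^2$.

A learner need not estimate gradients, so we also consider optimization directly. Call a problem *concave* if it is normalized throughout the unit ball of parameters and $J$ is concave there. The goal is to return $\hat\theta$ in the ball with $\max_\theta J(\theta)-\mathbb EJ(\hat\theta)\le\epsilon$. A *$q$-replay episode* draws fresh noise, runs at most $q$ adaptively chosen rollouts on it in total, and then discards it.

**Theorem 5.2 (Cost of Policy Optimization).** Let $0<\epsilon\le1/(256\sqrt T)$. The following hold over concave problems, with universal constants $c,C>0$.

**(a)** For $2\le q\le\log T+1$, the minimax number $N_q$ of $q$-replay episodes satisfies
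$$\frac{c\,T}{2^q\epsilon^2}\ \le\ N_q\ \le\ \frac{C\,q^2\,T}{2^q\epsilon^2}.$$

**(b)** With a counterfactual simulator, $O(\epsilon^{-2}\log T)$ rollouts suffice. With an interventional simulator, the minimax cost is $\Theta(\epsilon^{-2}T)$.

The lower bounds hold even when $J$ is affine, the return is binary, and each episode has at most one causal action.

Part (a) shows that a constant number of replays, as in paired common random numbers, leaves the worst-case cost linear in $T$. A logarithmic number of replays per episode is what removes the horizon.

## 6 Conclusion

Counterfactual credit can be computed without bias from logarithmically many replays, with variance controlled by the total effect of individual actions. Scored on the counterfactual trajectories, it yields the true policy gradient. Over environments of bounded causal sensitivity, the resulting cost of a gradient is optimal. It is smaller by a factor of order $T/\log T$ than the best that is achievable with interventions alone.

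## A Proofs

### A.1 Two Maximal Inequalities

For a finite nonnegative sequence $c$, let $c^*_u=\max_{i\le u}\mathrm{avg}(c_i,\dots,c_u)$. We use the maximal theorem of Hardy and Littlewood (1930): for $r>1$,
$$\sum_u(c^*_u)^r\le\Big(\frac r{r-1}\Big)^r\sum_uc_u^r. \tag{4}$$
For a nonnegative sequence $x$ on the same indices, let $M_i=\max_{k\ge i}\mathrm{avg}(x_i,\dots,x_k)$. In A.1 and A.2, the norm of a random sequence is defined by $\|c\|^2=\sum_i\mathbb Ec_i^2$.

The first lemma is a one-sided discrete form of the weighted inequality of Fefferman and Stein (1971). We include a proof.

**Lemma A.1 (Weighted Maximal Inequality).** For $s>0$,
$$s\sum_ic_i\mathbf 1\{M_i>s\}\le\sum_ux_uc^*_u .$$

*Proof.* Let $[a,b]$ be a maximal run of indices with $M_i>s$. We claim that
$$\sum_{u=i}^b(x_u-s)>0\qquad(a\le i\le b). \tag{5}$$
Use downward induction on $i$, and choose $k\ge i$ with $\sum_{u=i}^k(x_u-s)>0$. If $k=b$ we are done. If $k<b$, add (5) at $k+1$. If $k>b$, remove the terms from $b+1$ to $k$, whose sum is nonpositive because $M_{b+1}\le s$.

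Let $C(u)=\sum_{i=a}^uc_i$ for $a-1\le u\le b$. Let $m_a\le\dots\le m_b$ be the increments of its greatest convex minorant. They are nonnegative and sum to $C(b)$. If $k<u$ is the last point before $u$ at which the minorant touches $C$, then the minorant is linear on $[k,u]$. Hence $(u-k)m_u\le C(u)-C(k)$, and so $m_u\le c_u^*$.

Summation by parts and (5) give $\sum_{u=a}^bm_u(x_u-s)\ge0$. Therefore
$$s\sum_{i=a}^bc_i=s\sum_{u=a}^bm_u\le\sum_{u=a}^bx_uc_u^*.$$
Sum over the runs. ∎

The next lemma controls the smaller of two conditionally independent copies of $M_i$. It uses only the conditional *means* of the $x_i$.

**Lemma A.2 (Minimum of Two Copies).** On a finite probability space, let $(\mathcal F_i)$ be a filtration and let the $x_i$ be nonnegative random variables. Put
$$\alpha_i=\mathbb E[x_i\mid\mathcal F_i],\qquad \kappa_i=\int_0^\infty\mathbb P(M_i>s\mid\mathcal F_i)^2\,ds .$$
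Then $\|\kappa\|\le32\|\alpha\|$.

*Proof.* Fix $\eta\in(0,1)$. The set of $s\ge0$ with $\mathbb P(M_i>s\mid\mathcal F_i)>\eta$ is an interval $[0,\zeta_i)$, where $\zeta_i=\zeta_i(\eta)$ is $\mathcal F_i$-measurable.

Apply Lemma A.1 with $c_i(s)=\mathbf 1\{\zeta_i>s\}$. Since $c_u^*(s)$ is $\mathcal F_u$-measurable,
$$\eta s\sum_i\mathbb P(\zeta_i>s)\le s\sum_i\mathbb E[c_i(s)\mathbf 1\{M_i>s\}]\le\sum_u\mathbb E[\alpha_uc_u^*(s)].$$
Let $A_u=(\zeta^{3/2})^*_u$. Then $c^*_u(s)\le\min(1,A_us^{-3/2})$, and the integral of this bound over $s>0$ is $3A_u^{2/3}$. Integrate the display, then apply Cauchy–Schwarz and (4) with $r=4/3$:
$$\frac\eta2\|\zeta\|^2\le3\|\alpha\|\Big(\sum_u\mathbb EA_u^{4/3}\Big)^{1/2}\le3\cdot4^{2/3}\|\alpha\|\|\zeta\|.$$
Thus $\|\zeta(\eta)\|\le16\|\alpha\|/\eta$. By Fubini's theorem, $\kappa_i=\int_0^12\eta\,\zeta_i(\eta)\,d\eta$. Minkowski's inequality finishes the proof. ∎

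### A.2 Sampling Credit (Section 3)

Fix the game and a block of length $n=2^d$. Its coalitions $Z_0,\dots,Z_n$ form a Markov chain. For $1\le i\le n-1$, define
$$\alpha_i=\mathbb E[\,|D_{i+1}|\mid Z_i],\qquad \beta_i=\mathbb E[\,|D_i|\mid Z_i].$$
Also put
$$\Gamma_1=\sum_{i=1}^n\mathbb ED_i^2,\qquad \Gamma_2=n\|\alpha\|\|\beta\|,\qquad V=\sum_{i=1}^n|D_i|.$$
Let $\tilde w=\mu w$ be the weight before the correction for the choice of block.

**Lemma A.3 (One Block).** Let $\psi_i$ be any function of $(Z_{i-1},Z_i)$, and let $\hat\imath$ be the returned step. Both versions satisfy
$$\mathbb E[\tilde w\,\psi_{\hat\imath}]=\sum_i\mathbb E[D_i\psi_i].$$
The basic version has $\mathbb E\tilde w^2\le(d+1)\big(\Gamma_1+2(d+1)\Gamma_2\big)$. The full version has $\mathbb E\tilde w^2\le6\Gamma_1+520\Gamma_2$.

*Proof.* **Step 1: pairs of increments.** For $i<k$, the Markov property, applied forward and then backward, gives
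$$\mathbb E|D_i||D_k|=\mathbb E[\beta_i\alpha_{k-1}]. \tag{6}$$
By Cauchy–Schwarz,
$$\mathbb EV^2\le\Gamma_1+2\,\mathbb E\Big[\sum_i\beta_i\sum_k\alpha_k\Big]\le\Gamma_1+2\Gamma_2. \tag{7}$$

**Step 2: the basic version.** Condition on the chain. A node $v$ of depth $j$ is chosen with probability $2^{-j}/(d+1)$, and $y$ then has density $1/|B(v)|$. The weight cancels both factors. Identity (1) with $\chi(i,y)=\mathrm{sign}(D_i)\psi_i$ gives unbiasedness.

The second moment is $(d+1)\sum_j\mathbb EK_j^2$, and $K_0\le V$. For siblings $v=(a,c]$ and $v'=(c,b]$ at depth $j\ge1$, we have $B(v)=B(v')$ and $|B(v)|^2\le|I(v)||I(v')|$. By (6) and Cauchy–Schwarz,
$$\mathbb E|B(v)|^2\le n2^{-j}\Big(\sum_{a<i\le c}\mathbb E\beta_i^2\Big)^{1/2}\Big(\sum_{c\le i<b}\mathbb E\alpha_i^2\Big)^{1/2}.$$
Summing over sibling pairs and applying Cauchy–Schwarz again gives
$$\mathbb EK_j^2=2^j\sum_{v\text{ at depth }j}\mathbb E|B(v)|^2\le2\Gamma_2 .$$
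Together with (7), this proves the bound.

**Step 3: unbiasedness of the full version.** For a crossing $(i,y)$ of the chain, let $a(i,y)$ be the probability, given the chain, that line 6 would keep it. In the expectation, the weight $K$ cancels the denominator of $K_j/K$. So (1) gives
$$\mathbb E[\tilde w\,\psi_{\hat\imath}\mid\text{chain}]=2\sum_i\mathrm{sign}(D_i)\psi_i\int_{I_i}a(i,y)\,dy. \tag{8}$$

Now fix $i$ and condition only on $\mathcal E_i=(Z_{i-1},Z_i)$, which determines $D_i$, $\psi_i$ and $I_i$. Given $\mathcal E_i$, the chain and its reshuffle around step $i$ are independent and identically distributed. Hence, for every fixed $y\in I_i$,
$$\mathbb E[a(i,y)\mid\mathcal E_i]=\tfrac12,\qquad \mathbb E[\omega(i,y)a(i,y)\mid\mathcal E_i]=\tfrac12\mathbb E[\min(\omega,\omega')\mid\mathcal E_i]. \tag{9}$$
The first identity and (8) give unbiasedness.

**Step 4: reduction to the smaller price.** Given the chain, the second moment of $\tilde w$ is
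$$4\sum_j\mathbb E\Big[K\,2^j\int_{B(v_j)}a(i(v_j,y),y)\,dy\ \Big|\ \text{chain}\Big].$$
In the $j$th term, split $K$ into $K_j$ and $K-K_j$. The first part is the price of every crossing in the integral. The second is conditionally independent of $v_j$, and its conditional mean is at most $V$, by (1) with $\chi=1$. Using (1), $a\le1$ and (9), we obtain
$$\mathbb E\tilde w^2\le4\,\mathbb EV^2+2\sum_i\mathbb E\int_{I_i}\min(\omega,\omega')\,dy. \tag{10}$$

**Step 5: bounding the smaller price.** Define
$$M_i^+=\max_{i<k\le n}\mathrm{avg}(|D_{i+1}|,\dots,|D_k|),\qquad M_i^-=\max_{1\le k<i}\mathrm{avg}(|D_k|,\dots,|D_{i-1}|),$$
with empty maxima equal to zero. Let $N_i=\max(M_i^+,M_i^-)$.

Suppose the source $v$ of $(i,y)$ has depth $j\ge1$. Its sibling lies on one side of $i$, within distance $2n2^{-j}$. Since $B(v)$ is contained in the sibling's interval, $|B(v)|\le2n2^{-j}N_i$. If the source is the root, then $\omega\le V\le|D_i|+nN_i$. In both cases,
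$$\omega(i,y)\le|D_i|+2nN_i .$$
The same bound holds for $\omega'$, with the corresponding quantity $N_i'$ of the reshuffled chain.

Let $\kappa_i^\pm=\int_0^\infty\mathbb P(M_i^\pm>s\mid\mathcal E_i)^2ds$. Conditional independence gives
$$\mathbb E[\min(N_i,N'_i)\mid\mathcal E_i]=\int_0^\infty\mathbb P(N_i>s\mid\mathcal E_i)^2ds\le2\kappa_i^++2\kappa_i^- .$$
By the Markov property, $\kappa_i^+$ depends only on $Z_i$, and $\kappa_i^-$ only on $Z_{i-1}$. Also $\kappa_n^+=\kappa_1^-=0$.

Apply Lemma A.2 with $x_i=|D_{i+1}|$ and $\mathcal F_i=\sigma(Z_0,\dots,Z_i)$ for $1\le i\le n-1$. It gives $\|\kappa^+\|\le32\|\alpha\|$. Applied to the reversed chain, it gives $\|\kappa^-\|\le32\|\beta\|$. Therefore
$$\sum_i\mathbb E[|D_i|(\kappa_i^++\kappa_i^-)]=\sum_{i<n}\mathbb E[\beta_i\kappa_i^+]+\sum_{i>1}\mathbb E[\alpha_{i-1}\kappa_i^-]\le64\|\alpha\|\|\beta\|.$$
Substituting into (10) and using (7),
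$$\mathbb E\tilde w^2\le4(\Gamma_1+2\Gamma_2)+2\Gamma_1+8\cdot64\,\Gamma_2=6\Gamma_1+520\Gamma_2 .\qquad∎$$

**Proof of Theorem 3.2.**

*Unbiasedness.* The blocks partition the $T$ steps, and division by $\mu$ cancels the choice of block. A uniform ordering adds $t'$ to exactly $Z'$ with probability $p(Z')$. So Lemma A.3 gives (2). A nonzero weight requires $y\in I_i$, and hence $D_i\ne0$.

*Evaluations.* Finding $B(v_j)$ takes two evaluations if $j=0$ and three otherwise. Bisection takes $d-j$ more. The basic version therefore uses at most $d+2$. The full version uses at most $(3d+2)+d+(d+2)=5d+4$. In both cases $d\le\ell$.

*Second moment.* Consider a block of length $n$ in the first half. At each coalition from which a step is taken, the next player is uniform among at least $T/2$ candidates. Each interior coalition of the block has at least $n$ members, and its last-added player is uniform among them. Hence
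$$\mathbb E[D_i^2\mid Z_{i-1}]\le\frac{2\lambda(Z_{i-1})^2}T,\qquad \alpha_i\le\frac{2\lambda(Z_i)}T,\qquad \beta_i\le\frac{\lambda(Z_i)}n .$$
Average over the game, using Cauchy–Schwarz for $\Gamma_2$:
$$\mathbb E\Gamma_1\le\frac{2n\Lambda^2}T,\qquad \mathbb E\Gamma_2\le n\cdot\frac{2\sqrt n\,\Lambda}T\cdot\frac{\Lambda}{\sqrt n}=\frac{2n\Lambda^2}T .$$
Reversing the ordering and taking complements gives the same bounds in the second half. By Lemma A.3, $\mathbb E\tilde w^2\le C_0n\Lambda^2/T$. Here $C_0=6(\ell+1)^2$ for the basic version and $C_0=1052$ for the full version.

Let $R$ be the sum of the square roots of the block lengths. Since $T2^{-\ell}\ge2$,
$$R=2\Big(1+\sum_{j=0}^{\ell-1}2^{j/2}+(T2^{-\ell-1}-1)2^{\ell/2}\Big)\le2^{\ell/2}\big(2\sqrt2+T2^{-\ell}\big)\le(1+\sqrt2)\,T2^{-\ell/2}.$$
A block of length $n$ has $\mu=\sqrt n/R$. Thus
$$\mathbb Ew^2\le\sum_{\text{blocks}}\frac R{\sqrt n}\cdot\frac{C_0n\Lambda^2}T=\frac{C_0R^2\Lambda^2}T\le5.83\,C_0\,2^{-\ell}T\Lambda^2,$$
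which gives both constants. ∎

**Proof of Proposition 3.4.** Fix the estimator's randomness. Let $A$ be the $T\times T$ matrix whose $t$th column is its output on $f_t$. Each evaluation returns one bit, so $A$ has at most $2^q$ distinct columns and rank at most $2^q$.

The absolute value of the trace is at most the sum of the singular values, so $(\operatorname{tr}A)^2\le2^q\|A\|_F^2$. Unbiasedness gives $\mathbb E\operatorname{tr}A=T$. Hence $\mathbb E\|A\|_F^2\ge2^{-q}T^2$, and some column has second moment at least $2^{-q}T$. ∎

### A.3 Policy Gradients (Section 4)

**Proof of Theorem 4.2.** Condition on all the noise and apply (2). Since $\partial_tf(Z)=Y^Z-Y^{Z\cup\{t\}}$ for $t\notin Z$,
$$\mathbb E\hat G=\frac12\sum_t\sum_{Z\not\ni t}p(Z)\,\mathbb E\big[(Y^Z-Y^{Z\cup\{t\}})(g_t^Z-g_t^{Z\cup\{t\}})\big].$$
For a fixed coalition, the replay has the on-policy law. So $\mathbb E[Y^Zg_t^Z]$ and $\mathbb E[Y^{Z\cup\{t\}}g_t^{Z\cup\{t\}}]$ both equal $\mathbb E[Yg_t]$.

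Neither $Y^{Z\cup\{t\}}$ nor the state at step $t$ of $\tau^Z$ depends on $U_t$. Integrating over $U_t$ therefore gives $\mathbb E[Y^{Z\cup\{t\}}g_t^Z]=0$. Integrating over $U'_t$ removes the other cross term.

As $\sum_{Z\not\ni t}p(Z)=1$, we get $\mathbb E\hat G=\sum_t\mathbb E[Yg_t]=\nabla J$. Finally, $\|\hat G\|\le G|w|$. ∎

### A.4 Minimax Bounds (Section 5)

**Upper bounds.** For Theorem 5.1, average $O(\epsilon^{-2})$ independent copies of (3), or $O(\epsilon^{-2}T)$ copies of REINFORCE.

For Theorem 5.2, use projected stochastic gradient ascent with averaging. For a concave function on the unit ball, $n$ unbiased gradients with second moment at most $\sigma^2$ give expected suboptimality at most $\sigma/\sqrt n$ (Nemirovski et al., 2009). For part (a), apply this to the basic sampler with $\ell=q-2$. For part (b), apply it to the full sampler with the largest $\ell$, and to REINFORCE.

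In all the instances below, the policy ignores past actions, and $X_t$ is obtained by thresholding a uniform variable $U_t$. Resampling one action noise therefore changes at most one action.

**Lower bound in Theorem 5.1(a).** Let $N=\lfloor1/(256\epsilon^2)\rfloor$. The initial state is a uniform context $k\in[N]$, and later states also record the actions $X_t\in\{0,1\}$. The policy plays $1$ with probability $1/(1+e^{-\theta_{k,t}})$.

For an unknown $\nu\in[T]^N$, the only reward is $X_{\nu_k}$, paid at the end. This problem is normalized at $\theta=0$, and
$$\nabla J(0)=\frac1{4N}\sum_ke_{k,\nu_k}.$$
Let $\nu$ be uniform, and suppose the learner uses $n\le\frac N4\log T$ rollouts. Decode $\hat\nu_k$ as the largest coordinate of its estimate in context $k$. Each wrongly decoded context contributes squared error at least $\frac12(4N)^{-2}$.

Fix all randomness other than $\nu$. Each rollout reveals one bit, so $\hat\nu$ has at most $2^n$ possible values. A fixed vector agrees with $\nu$ in at least $N/2$ places with probability at most $2^NT^{-N/2}$. Since $T\ge256$, the probability of decoding at least half the contexts is at most
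$$2^{n+N}T^{-N/2}\le T^{-N/8}\le\tfrac12 .$$
The mean squared error is therefore at least $\frac12\cdot\frac N2\cdot\frac1{32N^2}=\frac1{128N}\ge2\epsilon^2$. ∎

**The delayed-payment MDP.** The remaining bounds share one construction. Let $m=\lfloor T/2\rfloor$. During the first $m$ steps, the state records actions $X_t\in\{\pm1\}$. Later steps have a single action.

At each of the next $m$ steps, with probability $1/m$, a payment is made and the process enters an absorbing state. There are no other rewards. The payment time does not depend on the actions, and a payment occurs with probability $\rho=1-(1-1/m)^m\ge\frac12$. Only the payment rule is unknown. Any interventional call triggers a payment with probability at most $1/m$.

**Lower bound in Theorem 5.1(b).** The policy plays $+1$ with probability $1/(1+e^{-\theta})$, and we take $\theta=0$. Put $H=m^{-1/2}\sum_{t\le m}X_t$, and let $\bar H$ be $H$ clipped to $[-1,1]$. For $|a|\le1$, the payment is
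$$\Phi\big(\xi+a\bar H/\sqrt m\big),$$
where $\xi$ is standard normal noise and $\Phi$ is its distribution function. Changing one action changes the payment by at most $2/(m\sqrt{2\pi})\le1/m$. So the problem is normalized.

The mean payment given the actions is $\Phi(a\bar H/\sqrt{2m})$, and $\sum_tg_t=\sqrt mH/2$. Therefore
$$J'(0)=\frac{\rho\sqrt m}2\,\mathbb E\Big[H\Big(\Phi\big(a\bar H/\sqrt{2m}\big)-\tfrac12\Big)\Big],$$
which is odd in $a$. We have $\Phi(z)-\frac12\ge z/3$ on $[0,1]$. Also $H\bar H\ge H^2-H^4/4$ and $\mathbb EH^4\le3$, so $\mathbb E[H\bar H]\ge\frac14$. For $a>0$ it follows that $J'(0)\ge a/(48\sqrt2)\ge a/68$.

Take $a=\pm136\epsilon$. By Markov's inequality, an estimator with mean squared error at most $\epsilon^2$ identifies the sign with probability at least $\frac34$ in both cases. By Pinsker's inequality, the two transcripts have KL divergence at least $\frac12$.

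One call contributes divergence at most $\frac1m\cdot\frac12(2|a|/\sqrt m)^2=2a^2/m^2$. By the chain rule, at least $m^2/(4a^2)$ calls are needed. This is $\Omega(\epsilon^{-2}T)$ rollouts. ∎

**Lower bounds in Theorem 5.2.** Let $\theta$ range over the unit ball of $\mathbb R^m$, with $\pi_\theta(X_t=+1)=\frac12+\frac{\theta_t}4$. The scores have norm at most one. Set $\delta=128\epsilon\sqrt m\le\frac12$.

For an unknown $\nu\in\{\pm1\}^m$, the payment noise is a hidden pair $(k,b)\in[m]\times\{\pm1\}$ with law
$$P_\nu(k,b)=\frac{1+\delta b\nu_k}{2m}.$$
The payment is $\mathbf 1\{X_k=b\}$. Each noise realization has at most one causal action, so $\Lambda\le1$. The objective is affine:
$$J_\nu(\theta)=\rho\Big(\frac12+\frac{\delta\langle\nu,\theta\rangle}{4m}\Big).$$
Its maximizer is $\theta^*=\nu/\sqrt m$. On the ball, $1-\langle\theta^*,\theta\rangle\ge\frac12\|\theta-\theta^*\|^2$. Hence
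$$J_\nu(\theta^*)-J_\nu(\theta)\ge\frac\delta{16\sqrt m}\cdot\frac{\#\{i:\theta_i\nu_i\le0\}}m. \tag{11}$$

We use Assouad's argument. Let $\nu^i$ be $\nu$ with coordinate $i$ flipped. Let $\mathcal K$ be the average, over uniform $\nu$ and $i$, of the KL divergence between the transcripts under $\nu$ and $\nu^i$.

If $\mathcal K\le\frac12$, the inequalities of Pinsker and Jensen bound the average total variation distance by $\frac12$. Pairing $\nu$ with $\nu^i$ then shows that the expected fraction in (11), at $\theta=\hat\theta$, is at least $\frac14$. The expected suboptimality is then at least $\delta/(64\sqrt m)=2\epsilon$. So a successful learner must have $\mathcal K>\frac12$.

Consider one $q$-replay episode. Condition on the past, the learner's randomness and the payment time. If there is no payment, nothing is learned. Otherwise, the observations are a function of $(k,b)$ that does not depend on $\nu$ and takes at most $2^q$ values. Each cell $A$ of the induced partition satisfies
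$$P_{\nu^i}(A)\ge\frac{|A|}{4m},\qquad \sum_i\big(P_\nu(A)-P_{\nu^i}(A)\big)^2\le\frac{\delta^2|A|}{m^2}.$$
KL divergence is at most $\chi^2$ divergence. So the episode contributes at most $4\cdot2^q\delta^2/m$ to the sum of the $m$ divergences.

By the chain rule, $n$ episodes give $\mathcal K\le4n2^q\delta^2/m^2$. Success therefore requires
$$n>\frac{m^2}{8\cdot2^q\delta^2}=\Omega\Big(\frac T{2^q\epsilon^2}\Big).$$

An interventional call triggers a payment with probability at most $1/m$, and then reveals one bit about a fresh pair $(k,b)$. The same calculation gives $\mathcal K\le8n\delta^2/m^3$ after $n$ calls. Success requires $n>m^3/(16\delta^2)$, which is $\Omega(\epsilon^{-2}T)$ rollouts. ∎

## B Limitations and Future Work

The sensitivity $\Lambda$ depends on the SCM as well as on the MDP. In a chaotic system it can be of order $T$, and REINFORCE may then be better.

Under counterfactual independence, an interventional simulator with a cache implements replays, so our upper bounds need only resets. The separations in Section 5 necessarily use SCMs that share noise across different states.

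The constants have not been optimized, and we report no experiments. Theorem 5.2(a) leaves a gap of order $q^2$. The optimization lower bounds require $\epsilon=O(T^{-1/2})$, whereas the gradient separation holds already at constant accuracy.

## C Related Methods: Detailed Comparison

**A. Counterfactual credit.** The $\phi$-values for RL and the question studied here come from Li, Lee and Bareinboim (2026). In later work on world-model errors, Li, Lee, Dennis and Bareinboim (2026) use a recursive attribution method. They report roughly logarithmic growth of the rollout budget when a few steps are perturbed, so recursive search for sparse counterfactual causes precedes this paper. Our results concern exact unbiasedness on every game, variance, policy gradients and minimax cost. Samanta et al. (2026) analyze the benefit of an oracle that identifies improvable states, whereas we charge for finding the relevant step.

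**B. Gradients with shared noise.** Replaying noise in policy search goes back at least to Ng and Jordan (2000), and Buesing et al. (2019) give it an SCM formulation. Kim et al. (2026) use counterfactual branches as unbiased baselines. The product of differences in (3) is the familiar two-sample leave-one-out estimator. Our contribution is the way the pair is selected and weighted.

Branching at every step, as in vine sampling (Schulman et al., 2015) or local expectation gradients (Titsias and Lázaro-Gredilla, 2015), costs order $T$ evaluations. Choosing one step uniformly (Kunes et al., 2022) moves that factor into the variance when causes are sparse. Duchi et al. (2015) quantify the value of two evaluations on shared noise in convex optimization, with rates polynomial in the dimension.

**C. Shapley estimation.** For bounded games, Li, Yu and Low (2026) obtain $O(T\epsilon^{-2}\log(1/\delta))$ evaluations for error $\epsilon$ with failure probability $\delta$. Our block probabilities play the role of the coalition-size distribution used there and by Li, Lee and Bareinboim (2026). Jia et al. (2019) use group testing and compressed sensing. Lin et al. (2022) obtain logarithmic dependence on the number of players by sparse regression. Sparse recovery is biased in general and targets one fixed sparse vector. It does not supply the weighted marginal contribution that (3) needs in each new episode.

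**D. Techniques.** Random paths have been used to estimate the influence of monotone Boolean functions (Ron et al., 2011). Combined with binary search, they have been used to sample influential edges of such functions (Rubinfeld and Vasilyan, 2019) and to test monotonicity (Chakrabarty and Seshadhri, 2019). For additive games, our problem is close to $L_1$ sampling from linear measurements (Monemizadeh and Woodruff, 2010).

Counting each crossing through a unique source is in the spirit of Karp, Luby and Madras (1989). The partition calculation in the proof of Theorem 5.2 adapts arguments from estimation under communication constraints (Han et al., 2018; Acharya et al., 2020). To our knowledge, the exact sampler for arbitrary real-valued games, the reshuffling step that makes its variance horizon-free, and the resulting simulator separation are new.
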